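# Sharp Convergence of Eigenvectors for the Bayesian Spanning Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian spanning forest is linked to spectral clustering through a comparison of two matrices: the posterior connecting matrix and the normalized Laplacian. We prove a deterministic bound on the distance between their leading eigenvectors. It has order $\sqrt\delta+(\delta+\eta)/g$, where $\delta$ measures the largest relative edge weight, $\eta$ the local variation of the degrees, and $g$ the eigengap. It involves neither the sample size nor a mixing constant, and each of its three terms is attained. The bound holds for up to four clusters however weakly they are joined, and for more clusters under a simple condition that cannot be dropped at five. Our lower bounds also show that the eigenvector theorem of Duan and Roy needs correction. We recover its conclusion for arbitrary degrees by using the geometric mean of the directed connecting probabilities. For data on manifolds, we show that the original two sets of eigenvectors converge to each other exactly when the density is constant on each component.

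## 1 Introduction

Spectral clustering groups data $y_1,\ldots,y_n$ using a few eigenvectors of a normalized graph Laplacian $N$ [reviewed by von Luxburg (2007)]. It returns a point estimate with no measure of uncertainty. Duan and Roy (2024) proposed the Bayesian spanning forest as a generative counterpart. Their main theorem compares the bottom eigenvectors of $N$ with the top eigenvectors of the matrix $M$ of posterior edge probabilities. The bound carries a factor $\sqrt n$ and a constant that depends on the inverse Laplacian, and it is said to vanish when every ratio of edge weight to degree is $O(n^{-\kappa})$ with $\kappa>1/2$. Zheng, Duan and Roy (2024) later proved consistency of the posterior partition under separation conditions, which is a different question.

The entries of $M$ are edge weights multiplied by effective resistances, and there is a large literature on the latter. The closest result is due to von Luxburg, Radl and Hein (2011), who approximate a resistance by the sum of two inverse degrees. Their general error bound is inversely proportional to the second eigenvalue of $N$, so it deteriorates as the clusters separate. Nachmias and Peres (2022) and Kúsz (2026) use the identity of Foster (1949) to obtain this approximation for most edges without a spectral gap. Control of most edges does not suffice here, since we will see that four edges can change the leading eigenvectors.

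In this article, we give a comparison that survives arbitrarily strong separation of the clusters. We split $M$ into a degree term, a term of bounded total mass that describes bottlenecks, and a remainder. The main tool is a localized form of Foster's identity, which bounds the remainder by the quadratic form of $N$. This yields the optimal dependence on the eigengap, and allows the relative edge weights to vanish at any rate.

We then show that each term of the bound is needed. The same examples contradict the inequality of Duan and Roy as stated, because unequal degrees create a bias that persists as $n$ grows. Lastly, we remove this bias through another summary of the same posterior, and determine when it is present for data on manifolds.

## 2 Method

### 2.1 Background on the Forest Model

Fix the data and the model parameters. Let $f$ be a positive symmetric leaf density, $r$ a positive root density, and $\lambda>0$ the prior weight of a cluster. On the nodes $0,1,\ldots,n$, put
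$$A_{ij}=f(y_i\mid y_j),\qquad A_{0i}=A_{i0}=\lambda r(y_i),\qquad A_{ii}=0.$$
Since the densities are arbitrary, $A$ may be any symmetric matrix with zero diagonal and positive entries elsewhere. The posterior draws a spanning tree $\mathcal T$ with probability proportional to $\prod_{(i,j)\in\mathcal T}A_{ij}$. Deleting node $0$ leaves the clusters. The connecting matrix is $M_{ij}=\Pr[(i,j)\in\mathcal T\mid y]$, and $M_{\max}$ is its largest entry.

Let $D$ be the diagonal matrix of degrees $D_i=\sum_jA_{ij}$, and set
$$L=D-A,\qquad P=D^{-1}A,\qquad W=D^{-1/2}AD^{-1/2},\qquad N=I-W.$$
The eigenvalues of $N$ are $0=\nu_1<\nu_2\le\cdots\le\nu_{n+1}\le2$, with orthonormal eigenvectors $\phi_l$. Those of $M$ are $\xi_1\ge\xi_2\ge\cdots$, with orthonormal eigenvectors $\Psi_l$. For fixed $1\le K\le n$, we study
$$d(\Psi,\phi)=\min_{R'R=I_K}\|\Psi_{1:K}-\phi_{1:K}R\|_F .$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\circ$ for the entrywise product. A bound with a zero denominator is read as $+\infty$.

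Theorem 1 of Duan and Roy (we refer to the arXiv version) asserts that, for a finite constant $\epsilon$,
$$d(\Psi,\phi)\le\frac{40\sqrt{K(n+1)}}{\xi_K-\xi_{K+1}}(1+\epsilon)\max_{i,j}\bar\Delta_{ij},\qquad \bar\Delta_{ij}=A_{ij}\big(D_i^{-1/2}-D_j^{-1/2}\big)^2. \tag{1}$$
It is stated with probability $1-e^{-n}$, although both sides are determined by $A$.

### 2.2 Decomposition of the Connecting Matrix

Note that $\bar\Delta_{ij}=(\sqrt{P_{ij}}-\sqrt{P_{ji}})^2$, so $\bar\Delta=P+P'-2W$. Let $\Delta$ be $\bar\Delta$ with row and column $0$ set to zero. Define
$$Q=2W+\Delta,\qquad \eta=\max_i\sum_j\Delta_{ij},\qquad \delta_0=\max_{i,j}P_{ij},\qquad \delta=\delta_0\max_j\sum_iP_{ij}.$$
Thus $Q_{ij}=P_{ij}+P_{ji}$ for two data nodes, $\|\Delta\|\le\eta$, and $\delta\ge\delta_0$. We denote the eigenvalues of $Q$ by $q_1\ge q_2\ge\cdots$, and its orthonormal eigenvectors by $\chi_l$.

**Remark 1.** The factor $\delta/\delta_0$ is mild. For a data node $j$, the inequality $P_{ij}\le2P_{ji}+2\bar\Delta_{ij}$ bounds the column sum by $3+2\eta$. For $j=0$, the inequality $P_{i0}\le M_{i0}$ bounds it by the posterior mean number of clusters.

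With $\tilde\phi_l=D^{-1/2}\phi_l$ and $\mu_l=1-\nu_l$, put
$$G^{(l)}_{ij}=\frac{A_{ij}\{\tilde\phi_l(i)-\tilde\phi_l(j)\}^2}{\nu_l}\quad(l\ge2),\qquad B=\sum_{l=2}^K\mu_l^2G^{(l)},\qquad F=\sum_{l>K}\mu_l^2G^{(l)}.$$
Each $G^{(l)}$ is a probability distribution on unordered pairs, recording where the $l$th eigenvector changes. Hence $B$ describes the bottlenecks between clusters. We write $\beta=\|B\|$.

**Lemma 1.** *We have*
$$M=Q+B+F-2\,W\circ W+(\bar\Delta-\Delta),\qquad \|M-Q-B\|\le4\sqrt\delta+\frac{4\delta}{\nu_{K+1}}. \tag{2}$$
*The entries of $B$ are non-negative and sum to at most $2(K-1)$. Further,*
$$\beta^2\le(K-1)\min\Big\{1,\;2M_{\max},\;\frac{8\delta_0^2}{\nu_2}\Big\},\qquad M_{\max}\le2\delta_0+\frac{4\delta_0^2}{\nu_2}. \tag{3}$$

The expansion behind (2) is that of von Luxburg et al. (2011). Truncating a resistance at the $K$th eigenvalue also appears in He, Drineas and Khanna (2025), for graph sparsification. The operator norm bound in (2) would cost an extra factor $1/\nu_{K+1}$ in the eigenvectors. The next lemma avoids this loss.

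**Lemma 2.** *For every $x\in\mathbb R^{n+1}$,*
$$\sum_ix_i^2\sum_jF_{ij}\le4\delta\|x\|^2+\frac{80\,\delta}{\nu_{K+1}}\big\{x'Nx+(\eta+\delta)\|x\|^2\big\}.$$

Foster's identity controls the plain average of the row sums of $F$. Lemma 2 controls every weighted average with slowly varying weights. Its proof adapts the Caccioppoli argument from elliptic equations.

## 3 Theoretical Properties

### 3.1 Convergence of Eigenvectors

We now state the main result. All proofs are in the Supplementary Materials.

**Theorem 1.** *Let $0<\alpha\le1$. There is a constant $C$, depending only on $K$ and $\alpha$, such that the following hold for every $n$ and $A$.*

*1) If $2(1-\nu_K)\ge\beta+\alpha$, then*
$$d(\Psi,\phi)\le C\Big(\sqrt\delta+\frac{\delta+\eta}{\nu_{K+1}-\nu_K}\Big). \tag{4}$$

*2) If $q_K\ge\beta+\alpha$, then with $\tau=\delta(1+\eta/\nu_{K+1})$,*
$$d(\Psi,\chi)\le C\Big(\sqrt\tau+\frac{\tau}{q_K-q_{K+1}}\Big). \tag{5}$$

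**Remark 2.** By (3), the hypothesis of part 1 holds with $\alpha=1/16$ in each of these cases:

- $K\le4$ and $\nu_K\le1/10$;
- $\nu_K\le1/4$ and no edge has posterior probability above $1/(2K)$;
- $\nu_K\le1/4$ and $\nu_2\ge8K\delta_0^2$.

The first two cases allow $\nu_2$ to be arbitrarily small. Part 2 does not need $\eta$ to be small. It shows that the eigenvectors of $M$ follow those of $Q$, whether or not these agree with the eigenvectors of $N$.

**Remark 3.** Proposition 5 of von Luxburg et al. (2011) gives
$$|M_{ij}-P_{ij}-P_{ji}|\le\frac{\max_{k,l} A_{kl}}{\min_k D_k}\Big(\frac1{\nu_2}+2\Big)(P_{ij}+P_{ji}).$$
With the Davis–Kahan theorem, this yields at best $\delta_0/\nu_2$ in the numerator where (4) has $\delta$. Such a bound is uninformative once $\nu_2\le\delta_0$.

The next bound has no hypothesis, and uses the same denominator as (1).

**Theorem 2.** *There is a constant $C$, depending only on $K$, such that for every $n$ and $A$,*
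$$d(\Psi,\phi)\le C\,\frac{\sqrt\delta+\eta+\delta/\nu_{K+1}+\min(\beta,\nu_K)}{\xi_K-\xi_{K+1}}.$$

The minimum is small both for well-connected graphs, through $\beta$, and for well-separated clusters, through $\nu_K$.

### 3.2 Sharpness of the Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties.*

*1) Let $K=1$ and $0<t\le g\le c$. There is a sequence of graphs with $n\to\infty$, $\delta\asymp1/n$, $\eta\asymp t$ and $\nu_2\asymp g$, for which $\liminf d(\Psi,\phi)\ge ct/g$.*

*2) Let $K=1$ and $1/m\le g\le c$, with $m$ an integer. There is a graph with all degrees equal, $\delta\asymp1/m$ and $\nu_2=3g$, for which $d(\Psi,\phi)\ge c/(mg)$.*

*3) Fix $K\ge2$. There is a sequence of graphs with $n\to\infty$, $\delta\asymp1/n$, $\eta+\nu_K\le1/n$ and $\nu_{K+1}\to1$, for which $\liminf d(\Psi,\phi)/\sqrt\delta>0$. If $K\ge5$, this sequence has $\liminf d(\Psi,\phi)>0$.*

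Theorem 1 applies to the graphs in parts 1 and 2, and to those in part 3 when $K\le4$. Therefore each term in (4) is attained up to a constant, and the number four in Remark 2 is optimal. The threshold has a simple source. A cluster contributes an eigenvalue near $2$ to $M$, while a star of $K-1$ bridges contributes $\sqrt{K-1}$.

**Remark 4.** In part 2, the right side of (1) is zero for every finite $\epsilon$, while the left side is positive. In part 1 with $t/g$ small and fixed, the right side of (1) is $O(n^{-1/2})$ and $\delta_0=O(1/n)$, yet the eigenvectors do not converge (see S1.4). The factor $\sqrt n$ in (1) comes from applying a random-matrix estimate to a deterministic matrix whose entries need not cancel. In particular, $\eta$ cannot be replaced by $\sqrt n\max\bar\Delta_{ij}$ in our bounds.

### 3.3 Convergence under Arbitrary Degrees

Let $\vec M_{ij}$ be the posterior probability that $j$ is the next node after $i$ on the tree path from $i$ to $0$, with $\vec M_{0j}=0$. Then $M_{ij}/2$ is the arithmetic mean of $\vec M_{ij}$ and $\vec M_{ji}$. In contrast, $W_{ij}$ is the geometric mean of $P_{ij}$ and $P_{ji}$. This suggests the matrix
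$$H_{ij}=\big(\vec M_{ij}\vec M_{ji}\big)^{1/2},$$
which can be estimated from the same posterior sample as $M$. Denote its decreasing eigenvalues by $\xi^H_l$ and its eigenvectors by $\Psi^H_l$.

**Theorem 4.** *Let $\ell=\log(2+\max_{i\ge1}D_i/A_{i0})$ and $\varepsilon=(\ell\delta_0/\nu_{K+1})^{1/2}$. There is a constant $C$, depending only on $K$, such that for every $n$ and $A$,*
$$\|H-W\|\le C\{\varepsilon+(\ell M_{\max})^{1/4}\},\qquad d(\Psi^H,\phi)\le C\,\frac{\varepsilon+\min\{\nu_K,(\ell M_{\max})^{1/4}\}}{\xi^H_K-\xi^H_{K+1}}.$$

**Remark 5.** Suppose $A_{i0}/D_i\ge c/n$, as happens when $f$ is bounded above and $\lambda r$ is bounded below on the data. Then $\ell=O(\log n)$, and interlacing with the data block of $N$ gives $\nu_2\ge c/n$. Under the condition $\delta_0=O(n^{-\kappa})$, $\kappa>1/2$, of Duan and Roy, (3) gives $\ell M_{\max}\to0$. Hence $d(\Psi^H,\phi)\to0$ whenever $\nu_{K+1}-\nu_K$ is bounded below, with no restriction on the degrees. If instead $\nu_K\to0$, with $\nu_{K+1}$ and the eigengap of $H$ bounded below, then $\delta_0=o(1/\log n)$ already suffices.

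### 3.4 Data on Manifolds

We return to $M$, in a sampling model where the eigengap may vanish. The assumptions are as follows.

- (A1, smooth components) The data are independent, with a smooth positive density $\rho$ on a compact smooth $s$-dimensional submanifold of $\mathbb R^p$. The manifold has no boundary and has $K$ connected components.
- (A2, diminishing scale) The leaf density is Gaussian with covariance $h^2I_p$, where $h\to0$ and $nh^{s+2}/\log n\to\infty$.
- (A3, fixed root) The function $\lambda r$ is continuous, positive and independent of $n$.

**Theorem 5.** *Assume (A1, A2, A3). If $\rho$ is constant on each component, then*
$$d(\Psi,\phi)=O_P\Big(h^2+\frac{\log n}{nh^{s+2}}\Big).$$
*Otherwise, there is $c>0$ such that $\Pr\{d(\Psi,\phi)\ge c\}\to1$.*

The density may take different values on different components, and $K$ is unrestricted. Lemma 2 is needed to reach this range of bandwidths, since the norm bound in (2) would require $nh^{s+4}\to\infty$.

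## 4 Discussion

We have determined how closely the connecting matrix of the forest model reproduces the eigenvectors of normalized spectral clustering. When edge weights are small relative to the degrees and the eigengap, the discrepancy has two sources: degree variation and concentrated bottlenecks. Several questions remain. First, we have not optimized the dependence on $K$, and we do not claim that the rates in Theorems 2, 4 and 5 are sharp. Second, like Duan and Roy, we condition on the scale parameters. Local scales change $\eta$, so it would be useful to know whether their posterior tends to equalize the degrees. Third, the behavior of $M$ at bandwidths below (A2) is open.

# Supplementary Materials

## S1 Proof of Theorems

Throughout, $\gamma=\nu_{K+1}$ and $\mathcal E(u)=\sum_{i<j}A_{ij}(u_i-u_j)^2$. We use the following known facts.

*Kirchhoff's formulas* (Lyons and Peres, 2016, Chapters 2 and 4). We have $M_{ij}=A_{ij}\mathcal R_{ij}$, where the effective resistance is
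$$\mathcal R_{ij}=\sup_u\frac{(u_i-u_j)^2}{\mathcal E(u)}\in\Big[\frac1{D_i},\frac1{A_{ij}}\Big].$$
The unit current from $i$ to $0$ along a directed edge equals the expected signed number of times the tree path from $i$ to $0$ crosses that edge.

*Subspace distances.* The distance $d$ is symmetric and obeys the triangle inequality. With $\sigma_0=\|(I-\phi_{1:K}\phi_{1:K}')\Psi_{1:K}\|_F$, we have $\sigma_0\le d(\Psi,\phi)\le\sqrt2\sigma_0\le\sqrt{2K}$.

*The Davis–Kahan theorem* (Yu, Wang and Samworth, 2015, Theorem 2). For symmetric $X$ and $Y$, the distance between their top $K$ eigenvectors is at most $2^{3/2}\sqrt K\|X-Y\|$ divided by the gap between the $K$th and $(K+1)$th eigenvalues of $X$.

### S1.1 Proof of Lemmas 1 and 2

**1. Obtain the decomposition.**

Expanding $u$ in the basis $\tilde\phi_l$ in the formula for $\mathcal R_{ij}$ gives $M=\sum_{l\ge2}G^{(l)}$. For $i\ne j$,
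$$A_{ij}\sum_l\{\tilde\phi_l(i)-\tilde\phi_l(j)\}^2=P_{ij}+P_{ji},\qquad A_{ij}\sum_l\mu_l\{\tilde\phi_l(i)-\tilde\phi_l(j)\}^2=-2W_{ij}^2.$$
The terms with $l=1$ vanish. Since $1/\nu_l=1+\mu_l+\mu_l^2/\nu_l$, we obtain $M=P+P'-2W\circ W+B+F$. This is the identity in (2).

**2. Bound the remainder.**

We have
$$\sum_l\mu_l^2\phi_l(i)^2=\sum_jW_{ij}^2=\sum_jP_{ij}P_{ji}\le\delta_0. \tag{S1}$$
Define the vectors $v_i=(\mu_l\tilde\phi_l(i)/\sqrt{\nu_l})_{l>K}$. By (S1) and $L\tilde\phi_l=\nu_lD\tilde\phi_l$,
$$F_{ij}=A_{ij}\|v_i-v_j\|^2,\qquad \|v_i\|^2\le\frac{\delta_0}{\gamma D_i},\qquad \sum_jA_{ij}\langle v_i,v_i-v_j\rangle\le\delta_0. \tag{S2}$$
Hence $F_{ij}\le(2\delta_0/\gamma)(P_{ij}+P_{ji})$. Taking row sums gives $\|F\|\le4\delta/\gamma$ and $\|W\circ W\|\le\delta_0\le\sqrt\delta$.

The matrix $\bar\Delta-\Delta$ is supported on row and column $0$, and that row has squared norm at most $\sum_j(P_{0j}^2+P_{j0}^2)\le2\delta$. This proves the inequality in (2).

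The entrywise bound on $F$, applied with $K=1$, gives $(B+F)_{ij}\le4\delta_0^2/\nu_2$. The bound on $M_{\max}$ follows.

**3. Bound the bottleneck term.**

As $\mu_l^2\le1$, the entries of $B$ sum to at most $2(K-1)$, and $B_{ij}\le M_{ij}$. Thus
$$\beta^2\le\|B\|_F^2\le2(K-1)\min(M_{\max},\,4\delta_0^2/\nu_2).$$

For the remaining bound, let $K\ge2$. Let $Y$ have one row for each pair $i<j$, with entries $\sqrt{A_{ij}/\nu_l}\,\{\tilde\phi_l(i)-\tilde\phi_l(j)\}$ for $2\le l\le K$. Its columns are orthonormal. By the Cauchy–Binet formula, $\det(Y_S)^2$ is a probability distribution on sets $S$ of $K-1$ edges. It includes $(i,j)$ with probability equal to the squared row norm, which is $\sum_{l=2}^KG^{(l)}_{ij}\ge B_{ij}$.

The rows along a cycle are linearly dependent, so $S$ is almost surely a forest. The adjacency eigenvalues of such a forest are symmetric about zero, and their squares sum to $2(K-1)$. Its norm is therefore at most $\sqrt{K-1}$. Since $B$ is non-negative and entrywise below an average of these adjacency matrices, $\beta\le\sqrt{K-1}$. This proves Lemma 1.

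**4. Sum by parts with weights.**

For Lemma 2 we may assume $x\ge0$, since taking absolute values does not increase $x'Nx$. Write $\sum_e$ for the sum over unordered pairs, each labeled so that $x_i\ge x_j$. Multiplying the last inequality in (S2) by $x_i^2$ and summing gives
$$\sum_eA_{ij}\langle x_i^2v_i-x_j^2v_j,\,v_i-v_j\rangle\le\delta_0\|x\|^2.$$
Using $0\le x_i^2-x_j^2\le2x_i(x_i-x_j)$, each inner product satisfies
$$x_i^2\|v_i-v_j\|^2+(x_i^2-x_j^2)\langle v_j,v_i-v_j\rangle\ge\tfrac12x_i^2\|v_i-v_j\|^2-2(x_i-x_j)^2\|v_j\|^2.$$
Therefore
$$\sum_ix_i^2\sum_jF_{ij}\le2\sum_ex_i^2F_{ij}\le4\delta_0\|x\|^2+\frac{8\delta_0}{\gamma}\sum_eP_{ji}(x_i-x_j)^2. \tag{S3}$$

**5. Return to the normalized Laplacian.**

Since $x'Nx=\sum_e(\sqrt{P_{ij}}x_i-\sqrt{P_{ji}}x_j)^2$, the last sum in (S3) is at most
$$2x'Nx+2\sum_ix_i^2\sum_j\bar\Delta_{ij}.$$
The row sums of $\bar\Delta$ are at most $\eta+\delta_0$ for $i\ge1$, and at most $2\delta/\delta_0$ for $i=0$. From $x=Nx+Wx$, $N_{00}=1$ and (S1), we get $x_0^2\le2x'Nx+2\delta_0\|x\|^2$. The last sum in (S3) is thus at most $10(\delta/\delta_0)\{x'Nx+(\eta+\delta)\|x\|^2\}$. This proves Lemma 2. $\square$

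### S1.2 Proof of Theorem 1

We first prove part 2. We treat $E=M-Q$ as a perturbation bounded relative to a quadratic form, in the manner of Kato (1966). Constants depend only on $K$ and $\alpha$; recall that $\beta\le\sqrt{K-1}$. Put
$$g_Q=q_K-q_{K+1},\qquad\Gamma=\gamma+\eta,\qquad\omega=2+\eta+\Gamma,\qquad\|x\|_*^2=x'(\omega I-Q)x/\Gamma.$$
From $Q=2I-2N+\Delta$ and Weyl's inequality,
$$\|x\|_*^2\ge\|x\|^2+2x'Nx/\Gamma,\qquad \omega-q_l\le3\Gamma\quad(l\le K+1). \tag{S4}$$
In particular $g_Q\le3\Gamma$, so $\delta/\gamma=\tau/\Gamma\le3\tau/g_Q$. Since $d\le\sqrt{2K}$, we may assume that $\tau$, $\tau/g_Q$ and $\delta/\gamma$ are below a sufficiently small constant. Steps 1–3 use only $q_K\ge\beta+\alpha$ and the smallness of $\tau$ and $\delta/\gamma$.

**1. Bound the perturbation as a bilinear form.**

Let $\hat x$ be the projection of $x$ on the eigenvectors of $Q$ with eigenvalue at most $\alpha/4$. Since $0\le Q_{ij}\le P_{ij}+P_{ji}$, we have $\sum_lq_l^2\chi_l(i)^2=\sum_jQ_{ij}^2\le4\delta$. Hence
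$$\|x-\hat x\|_\infty\le(8/\alpha)\sqrt\delta\,\|x\|. \tag{S5}$$
We claim that for all $z$ and $x$,
$$|z'Ex|\le C\tau\|z\|_*\|x\|_*+\beta\|\hat z\|\|\hat x\|+C\sqrt\delta\,\big(\|\hat z\|\|x\|+\|z\|\|\hat x\|\big). \tag{S6}$$
We check the four terms of $E$ in (2).

- For $F$, Lemma 2 and (S4) give $\sum_ix_i^2\sum_jF_{ij}\le84\tau\|x\|_*^2$. Cauchy–Schwarz then gives $|z'Fx|\le84\tau\|z\|_*\|x\|_*$.
- The term $2W\circ W$ has norm at most $2\tau$.
- For $B$, split both vectors as in (S5). Use $\|Bu\|\le2K\|u\|_\infty$ for the mixed terms, and $|w'Bu|\le2K\|w\|_\infty\|u\|_\infty$ for $w=z-\hat z$, $u=x-\hat x$.
- The term $\bar\Delta-\Delta$ contributes at most $\sqrt{2\delta}(|z_0|\|x\|+\|z\||x_0|)$, and $|x_0|\le\|\hat x\|+C\sqrt\delta\|x\|$ by (S5).

This proves (S6). Taking $z=x$ and using Young's inequality,
$$|x'Ex|\le C_1\tau\|x\|_*^2+(\beta+\alpha/4)\|\hat x\|^2. \tag{S7}$$

**2. Locate the leading eigenvalues.**

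By (S7), $M\preceq\Lambda(Q)$, where
$$\Lambda(t)=t+C_1(\delta/\gamma)(\omega-t)+(\beta+\alpha/4)1(t\le\alpha/4).$$
This function increases on each side of $\alpha/4$. For $t\le\alpha/4$, the bound $\omega\le2+2\Gamma$ gives
$$\Lambda(t)\le\beta+\alpha/2+2C_1(\delta/\gamma+\tau)\le q_K.$$
Thus, for $l\le K$, the min–max principle and (S4) give $\xi_l\le q_l+3C_1\tau$. On the span of $\chi_1,\ldots,\chi_l$ we have $\hat x=0$ and $\|x\|_*^2\le3\|x\|^2$, so (S7) gives the matching lower bound. Therefore
$$|\xi_l-q_l|\le3C_1\tau\qquad(l\le K). \tag{S8}$$

**3. Show that the leading eigenvectors vary slowly.**

Fix $l\le K$, and write $\psi=\Psi_l$, $\xi=\xi_l$. For $t\le\alpha/4$ we have $\omega-t\ge\beta+3\alpha/4$. Hence $\beta+\alpha/4\le(1-2c_1)(\omega-t)$ with $c_1=\alpha/\{4(\sqrt K+1)\}$. Once $C_1\delta/\gamma\le c_1$, it follows that $\omega I-M\succeq c_1(\omega I-Q)$. By (S4) and (S8),
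$$c_1\Gamma\|\psi\|_*^2\le\omega-\xi\le6\Gamma.$$

Next, (S8) gives $\xi\ge\beta+3\alpha/4$. Take the inner product of $(\xi I-Q)\psi=E\psi$ with $\hat\psi$, and apply (S6) with $\|\hat\psi\|_*\le\|\psi\|_*$:
$$(\beta+\alpha/2)\|\hat\psi\|^2\le C\tau+\beta\|\hat\psi\|^2+C\sqrt\delta\|\hat\psi\|.$$
We conclude that
$$\|\psi\|_*\le C,\qquad\|\hat\psi\|\le C\sqrt\tau. \tag{S9}$$

**4. Bound the distance between the eigenspaces.**

Write $\psi=\sum_ka_k\chi_k$, and put
$$\psi^\perp=\sum_{k>K}a_k\chi_k,\qquad z=\sum_{k>K}\frac{a_k}{\xi-q_k}\chi_k.$$
By (S8), every denominator is at least $g_Q/2$. Those with $q_k\le\alpha/4$ are also at least $\alpha/2$. Moreover,
$$\frac{\omega-q_k}{\Gamma(\xi-q_k)^2}\le\frac{6}{(\xi-q_k)^2}+\frac1{\Gamma(\xi-q_k)}\le\frac{30}{g_Q^2}.$$
Hence $\|z\|\le\|z\|_*\le C\|\psi^\perp\|/g_Q$ and $\|\hat z\|\le C\|\psi^\perp\|$. By (S6) and (S9),
$$\|\psi^\perp\|^2=z'E\psi\le C(\tau/g_Q+\sqrt\tau)\|\psi^\perp\|.$$
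Summing the squared bounds over $l\le K$ proves (5).

**5. Pass from $Q$ to $N$.**

Assume the hypothesis of part 1, and let $g=\nu_{K+1}-\nu_K$. If $\eta\ge\alpha g/4$, then (4) is trivial. Otherwise $q_K\ge\beta+\alpha/2$, $g_Q\ge g$ and $\tau\le2\delta$. Part 2 gives $d(\Psi,\chi)\le C(\sqrt\delta+\delta/g)$, and Davis–Kahan gives $d(\chi,\phi)\le C\eta/g$. The triangle inequality proves (4). $\square$

### S1.3 Proof of Theorem 2

Let $\tau_1=\sqrt\delta+\eta+\delta/\gamma$ and $g_M=\xi_K-\xi_{K+1}$. By (2), $\|M-2W-B\|\le4\tau_1$. Davis–Kahan then gives the bound with $\beta$. It remains to prove the bound with $\nu_K$.

**1. Bound the $K$th eigenvalue.**

The matrix $B$ has zero trace and nuclear norm at most $2(K-1)$. Its positive eigenvalues thus sum to at most $K-1$, and its $K$th eigenvalue is below $1$.

Let $\check x$ be the projection of $x$ on the eigenvectors of $W$ with eigenvalue at most $1/2$. By (S1), $\|x-\check x\|_\infty\le2\sqrt\delta\|x\|$, so $\|B(x-\check x)\|\le4K\sqrt\delta\|x\|$. Require $\check x$ to be orthogonal to the top $K-1$ eigenvectors of $B$. On this subspace, of codimension at most $K-1$,
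$$x'(2W+B)x\le2\|x-\check x\|^2+\|\check x\|^2+\|\check x\|^2+C\sqrt\delta\|x\|^2.$$
Hence $\xi_K\le2+C_2\tau_1$.

**2. Bound the residual.**

For $l\le K$, write $\phi_l=\nu_l\phi_l+\mu_l\phi_l$. By (S1), $\|B\phi_l\|\le\beta\nu_K+2K\sqrt\delta$. Thus $\|(M-2I)\phi_l\|\le C(\tau_1+\nu_K)$.

If $g_M\le2C_2\tau_1$, the theorem is trivial. Otherwise $2-\xi_k\ge g_M/2$ for all $k>K$. The projection of $\phi_l$ on the corresponding $\Psi_k$ then has norm at most $C(\tau_1+\nu_K)/g_M$. $\square$

### S1.4 Proof of Theorem 3

In each example, any one node serves as node $0$. For $K=1$, put $E_1=M-2W$. Then $(\xi_1-2+2\nu_2)\phi_2'\Psi_1=\phi_2'E_1\Psi_1$ and $|\xi_1-2|\le\|E_1\|$. Choosing signs so that $d=\|\Psi_1-\phi_1\|$, we obtain
$$d(\Psi,\phi)\ge\frac{|\phi_2'E_1\phi_1|}{2(\nu_2+\|E_1\|)}. \tag{S10}$$

**1. Unequal degrees.**

Take two groups of $m$ nodes, with $m$ even. Set $a_i=1$ on the first group, and $a_i=1\pm\sqrt t$ on the two halves of the second. Let $A_{ij}=k_{ij}a_ia_j/m$ for $i\ne j$, where $k_{ij}=1$ within a group and $k_{ij}=g$ across groups. Then $D_i=(1+g)a_i+O(1/m)$ and $\delta\asymp1/m$.

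Up to $O(1/m)$ in norm, $W$ has rank two. Its eigenvalues are $1$ and $(1-g)/(1+g)$, with eigenvectors $(\sqrt{a_i/(2m)})_i$ and the same vector with its sign reversed on one group. So $\nu_2\to2g/(1+g)$. For $i,j\ge1$,
$$\Delta_{ij}=\frac{k_{ij}(\sqrt{a_i}-\sqrt{a_j})^2}{(1+g)m}+O(m^{-2}).$$
Thus $\eta\asymp t$ for large $m$. In the limit of $\phi_2'\Delta\phi_1$, the cross-group terms cancel by symmetry and the first group contributes zero. The second group contributes terms of one sign, with total of order $t$. Since $\|E_1-\Delta\|\to0$ by (2), part 1 follows from (S10).

To verify Remark 4, fix $t/g$ small. Then $\xi_1-\xi_2\ge2\nu_2-2\|E_1\|$ is bounded below, and $\max\bar\Delta_{ij}=O(1/n)$. Duan and Roy take $\epsilon$ to be an entrywise bound on $D^{1/2}(L^++\mathbf 1\mathbf 1')D^{1/2}-I$. This stays bounded, because $D_i\asymp1$ and $\|L^+\|\le1/(\nu_2\min_iD_i)$.

**2. Equal degrees and a small gap.**

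Take groups of $m$ and $2m$ nodes, with weight $g/m$ across them. Use the weights $(1-2g)/(m-1)$ and $(1-g)/(2m-1)$ within them. All degrees equal $1$, so $\bar\Delta=0$ and $\phi_1$ is constant. Further, $\nu_2=3g$, the vector $\phi_2$ is the contrast between the groups, and $\mu_l=O(1/m)$ for $l\ge3$.

By (2), $E_1=-2W\circ W+(1-3g)^2G^{(2)}$, up to a term entrywise bounded by $O(m^{-2})M$. The row sums of $M$ are constant on each group and total less than $6m$, so they are at most $6$. The matrix $G^{(2)}$ equals $1/(2m^2)$ on cross pairs and zero elsewhere.

The row sums of $E_1$ on the two groups are therefore $-\{1+O(g)\}/m$ and $-\{1+O(g)\}/(2m)$, and $\|E_1\|=O(1/m)$. For small $g$ this gives $|\phi_2'E_1\phi_1|\asymp1/m$. Part 2 follows from (S10).

**3. A star of bridges.**

Take $K$ cliques of $m$ nodes with unit weights, and mark one node in each. Join the first mark to each other mark with weight $w$, and let $S$ be the adjacency matrix of this star. Let $Z$ be the projection on vectors that are constant on each clique. Every spanning tree contains the star, so
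$$M=2Z+S-(2/m)I.$$
As $w\to0$, we have $\phi_{1:K}\phi_{1:K}'\to Z$, $\eta+\nu_K\to0$, $\nu_{K+1}\to m/(m-1)$ and $\delta\to1/(m-1)$.

We compute in this limit. The estimates involve only $M$, $Z$ and the simple Perron eigenvector $\Psi_1$. They persist by continuity if, for each $m$, we take $w$ small and then give all missing edges sufficiently small positive weights.

Put $\sigma=m^{-1/2}$. Since the span of $\Psi_{1:K}$ is invariant under $M$, we have $\|(I-Z)MZ\|_F\le2\|M\|d$. Applying $(I-Z)M$ to the normalized indicator of the second clique gives a vector of norm $\sigma\sqrt{1-1/m}$. As $\|M\|\le3+\sqrt K$, this proves $\liminf d/\sqrt\delta>0$.

Now let $K\ge5$. Let $u$ be the unit top eigenvector of $S$, whose eigenvalue is $\sqrt{K-1}\ge2$, and set $x=u+Zu/\sigma$. Then $\|x\|^2=2(1+\sigma)$, $\|Zx\|=1+\sigma$, and $x$ equals $(1+\sigma)u$ on the marks. Its Rayleigh quotient shows that the top eigenvalue of $2Z+S$ is at least $2+2\sigma$. Applying $Z$ to the eigenvalue equation,
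$$2\sigma\|Z\Psi_1\|\le\|ZS\Psi_1\|\le\sigma\sqrt{K-1}\,\big\{\sigma+\|(I-Z)\Psi_1\|\big\}.$$
As $m\to\infty$, this keeps $\|(I-Z)\Psi_1\|$, and hence $d$, away from zero. $\square$

### S1.5 Proof of Theorem 4

Put $b_0=1$ and $b_i=\sum_{l=2}^K\sum_jG^{(l)}_{ij}$ for $i\ge1$, so that $\sum_ib_i\le2K$. Let $\mathbb E_i$ and $\mathrm{Var}_i$ refer to a node $j$ drawn with probability $P_{ij}$.

**1. Bound a local variance by the energy.**

For $i\ge1$ and every $u$, we claim
$$D_i\mathrm{Var}_i(u)\le2(\delta_0/\gamma+b_i)\,\mathcal E(u). \tag{S11}$$
Expand $u$ in the $\tilde\phi_l$, and split it into the part $u^-$ with $l\le K$ and the part $u^+$ with $l>K$. Cauchy–Schwarz gives $\sum_jA_{ij}(u^-_j-u^-_i)^2\le b_i\mathcal E(u)$. Also,
$$\sum_jA_{ij}(u_j^+)^2\le\delta_0\sum_jD_j(u^+_j)^2\le\delta_0\mathcal E(u)/\gamma.$$
These two sums dominate $D_i\mathrm{Var}_i(u^-)$ and $D_i\mathrm{Var}_i(u^+)$, which proves (S11).

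**2. Compare the rows of $\vec M$ and $P$.**

Fix $i\ge1$, and let $U_j$ be the voltage drop from $i$ to $j$ under a unit current from $i$ to $0$. Then $LU=e_0-e_i$ and $0=U_i\le U_j\le U_0\le1/A_{i0}$. The tree path never re-enters $i$, so Kirchhoff's formula gives $\vec M_{ij}=P_{ij}t_j$ with $t=D_iU$. In particular $\mathbb E_it=1$.

Set $u=\sqrt{1+t}$. The inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)(\log a-\log b)$ gives
$$\mathcal E(u)\le\tfrac14D_i\,(LU)'\log(1+t)=\tfrac14D_i\log(1+t_0)\le D_i\ell/4.$$
Since $\mathbb E_iu^2=2$ and $u\ge0$, we have $\mathbb E_i(u-\sqrt2)^2\le2\mathrm{Var}_i(u)$. Also $(\sqrt t-1)^2\le6(u-\sqrt2)^2$. By (S11),
$$\varrho_i^2:=\sum_j\Big(\sqrt{\vec M_{ij}}-\sqrt{P_{ij}}\Big)^2=\mathbb E_i(\sqrt t-1)^2\le6\ell(\delta_0/\gamma+b_i). \tag{S12}$$
The final bound also holds for $i=0$, where $\varrho_0=1$.

**3. Bound the operator norm.**

Write
$$H_{ij}-W_{ij}=\Big(\sqrt{\vec M_{ij}}-\sqrt{P_{ij}}\Big)\sqrt{P_{ji}}+\sqrt{\vec M_{ij}}\Big(\sqrt{\vec M_{ji}}-\sqrt{P_{ji}}\Big).$$
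Put $\pi_i=\sum_jP_{ji}x_j^2$, so that $\sum_i\pi_i=\|x\|^2$. Cauchy–Schwarz gives
$$|z'(H-W)x|\le\sum_i|z_i|\varrho_i\sqrt{\pi_i}+\|z\|\Big(\sum_j\varrho_j^2x_j^2\Big)^{1/2}. \tag{S13}$$

For $a>0$, the set $S=\{i:b_i>a\}$ has at most $2K/a$ nodes. By (S12) and (S13), the block of $H-W$ outside $S$ has norm at most $C(\varepsilon+\sqrt{\ell a})$. Every row of $H-W$ has squared norm at most $M_{\max}+\delta_0\le2M_{\max}$. The rows and columns in $S$ thus contribute at most $C\sqrt{M_{\max}/a}$.

Choosing $a=\sqrt{M_{\max}/\ell}$ proves the norm bound. Davis–Kahan gives the eigenvector bound with $(\ell M_{\max})^{1/4}$.

**4. Treat separated clusters.**

For $l\le K$, take $x=\mu_l\phi_l$ in (S13). Both $(x_j^2)$ and $(\pi_i)$ have sum at most $1$ and entries at most $\delta_0$. As $\gamma\le2$, (S12) gives $\|(H-W)x\|\le C\varepsilon$.

The row sums of $\vec M$ are at most $1$, so Cauchy–Schwarz gives $\|H\|\le1$. Hence $\|(H-I)\phi_l\|\le C\varepsilon+3\nu_K$, and $1-\xi_k^H\ge\xi^H_K-\xi^H_{K+1}$ for all $k>K$. Projecting $\phi_l$ on the corresponding eigenvectors gives the bound with $\nu_K$. $\square$

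### S1.6 Proof of Theorem 5

Multiplying $A$ by a constant changes neither $M$ nor $N$. We may therefore take
$$A_{ij}=(2\pi h^2)^{-s/2}e^{-\|y_i-y_j\|^2/(2h^2)},\qquad A_{0i}\asymp h^{p-s}.$$
Let $V_k$ index the data in the $k$th component. Weights across components are $O(h^{-s}e^{-c/h^2})$. Put $\zeta=\{\log n/(nh^s)\}^{1/2}=o(h)$. All estimates below hold on an event whose probability tends to one.

**1. Estimate the degrees.**

For a fixed smooth function $w$ and $k\le3$, the following hold uniformly in $i\ge1$, with sums over $j\ge1$:
$$\begin{aligned}
D_i&=n\rho(y_i)\{1+O(h^2+\zeta)\},\\
n^{-1}\textstyle\sum_jA_{ij}\|y_i-y_j\|^k&=O(h^k),\\
n^{-1}\textstyle\sum_jA_{ij}\{w(y_j)-w(y_i)\}&=O(h^2),\\
n^{-1}\textstyle\sum_jA_{ij}\{w(y_j)-w(y_i)\}^2&=h^2\rho(y_i)\|\nabla w(y_i)\|^2+o(h^2).
\end{aligned}\tag{S14}$$
The conditional means given $y_i$ come from the usual Taylor expansion in normal coordinates (Coifman and Lafon, 2006). A summand with $k$ increment factors is $O(h^{k-s})$ and has variance $O(h^{2k-s})$. Bernstein's inequality and a union bound then give deviations $O(h^k\zeta)$.

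It follows that $\delta=O\{1/(nh^s)\}=o(h^2)$. Taking $w=\rho^{-1/2}$,
$$\sum_j\Delta_{ij}=h^2\Upsilon(y_i)+o(h^2),\qquad\Upsilon=\tfrac14\|\nabla\log\rho\|^2. \tag{S15}$$
So $\eta=O(h^2)$. If $\rho$ is constant on each component, the first line of (S14) gives $\eta=O(h^4+\zeta^2)$.

**2. Establish a Poincaré inequality.**

With $\bar u_k$ the mean of $u$ over $V_k$, we claim
$$\sum_{i\in V_k}(u_i-\bar u_k)^2\le\frac{C\mathcal E(u)}{nh^2},\qquad(u_0-\bar u_k)^2\le\frac{C\mathcal E(u)}{nh^{p-s}}. \tag{S16}$$
The second bound is Jensen's inequality on the root edges. For the first, we use a grid comparison similar to that of von Luxburg et al. (2011).

Cover the component by finitely many open bi-Lipschitz images of a cube, and divide each into $\lceil1/h\rceil^s$ grid cells. By Chernoff's bound, each cell holds $\asymp nh^s$ points. Points in equal or adjacent cells have $A_{ij}\ge ch^{-s}$. Hence the within-cell sums of squares total at most $C\mathcal E(u)/n$. The same bound holds for $nh^s$ times the sum of squared differences between adjacent cell means.

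The grid Laplacian has spectral gap at least $ch^2$, which gives the first bound on each chart, centered at the chart mean. Overlapping charts share $\asymp n$ points, so the squared difference of their means is at most $C\mathcal E(u)/(n^2h^2)$. Connectedness of the component completes the proof of (S16).

**3. Apply Theorem 1.**

On the subspace where all $\bar u_k=0$, (S16) gives $\sum_iD_iu_i^2\le C\mathcal E(u)/h^2$. Thus $\nu_{K+1}\ge ch^2$.

Let $x_k$ be the unit vector proportional to $D^{1/2}1_{V_k}$. These vectors are orthonormal, and
$$x_k'Nx_k=O(n^{-1}+h^{-s}e^{-c/h^2})=o(h^2).$$
Therefore $\nu_K=o(h^2)$, and $x_{1:K}$ is at distance $o(1)$ from $\phi_{1:K}$.

By (S16), $\mathcal R_{ij}\le C/(nh^2)$ within a component, where $A_{ij}\le Ch^{-s}$. Every other pair has $\mathcal R_{ij}\le C/(nh^2)+C/(nh^{p-s})$ and $A_{ij}\le Ch^{p-s}$. So $M_{\max}\to0$, and $\beta\to0$ by (3).

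Part 1 of Theorem 1 now applies with $\alpha=1$. Together with $\sqrt\delta\le h^2+\delta/h^2$, it gives the stated rate when $\rho$ is constant on each component.

**4. Prove the converse.**

Suppose $\rho$ is not constant on the first component, and let integrals be over that component. There $\Upsilon$ is not constant, since it vanishes at a maximum of $\rho$ but not everywhere. Define
$$w=\Upsilon-\frac{\int\Upsilon\rho^2}{\int\rho^2}$$
on this component, and $w=0$ elsewhere. Then $\int w\rho^2=0$ and $\int w\Upsilon\rho^2>0$.

Put $u_i=w(y_i)$, $u_0=\sum_jP_{0j}u_j$, and $z=D^{1/2}u/n$. Then $(Nz)_0=0$, and (S14) gives $\|z\|=O(1)$ and $\|Nz\|=O(h^2)$. By the law of large numbers, $z'x_k\to0$ for every $k$. For data nodes,
$$\Delta_{ij}\le Cn^{-1}A_{ij}(\|y_i-y_j\|+h)^2,\qquad|x_1(i)-x_1(j)|\le Cn^{-1/2}(\|y_i-y_j\|+h).$$
With (S14), (S15) and the law of large numbers, these give
$$h^{-2}z'\Delta x_1\to\frac{\int w\Upsilon\rho^2}{(\int\rho^2)^{1/2}}>0. \tag{S17}$$

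It suffices to rule out a subsequence of samples satisfying these estimates along which $d(\Psi,\phi)\to0$. Along such a subsequence, $\|\Psi_{1:K}'z\|\to0$, and some unit vector $\psi$ in the span of $\Psi_{1:K}$ has $\|\psi-x_1\|\to0$. Consider the identity
$$z'\Delta\psi=z'(M-2I)\psi+2z'N\psi-z'E\psi.$$
Here $\tau=O(\delta)=o(h^2)$, $\delta/\gamma\to0$ and $q_K\to2$, so Steps 1–3 of S1.2 apply with $\alpha=1$. Each term on the right is $o(h^2)$:

- By (S8), $|\xi_l-2|=O(h^2)$ for $l\le K$. Since $\|\Psi_{1:K}'z\|\to0$, the first term is $o(h^2)$.
- For the second, $|z'N\psi|\le\|Nz\|\|\psi-x_1\|+(z'Nz)^{1/2}(x_1'Nx_1)^{1/2}=o(h^2)$.
- Since $\|(2I-Q)z\|=O(h^2)$, we have $\|\hat z\|=O(h^2)$ and $\|z\|_*=O(1)$. By (S6) and (S9), the third term is $O(\delta+h^2\sqrt\delta)=o(h^2)$.

As $\|\Delta\|=O(h^2)$, we conclude that $z'\Delta x_1=o(h^2)$. This contradicts (S17). $\square$
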